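# EXPONENTIALLY PRECISE REWARD ENSEMBLES FROM DEPENDENT POSTERIOR DRAWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The members of a reward ensemble may depend on one another while each remains an exact posterior draw. We determine how much this freedom is worth for log-concave posteriors, including those of linear preference learning. In dimension $d$, independent sampling needs $d/\delta$ members to match the posterior mean with squared Mahalanobis error $\delta$. We construct a coupling that needs $O(\log^4(2d)\log(2d/\delta))$ members for every log-concave law, and show that $\frac12\log(d/\delta)$ members can be necessary. No symmetry, smoothness or product structure is assumed. The coupling also retains the variance and Chernoff bounds of independent sampling for every nonlinear statistic, up to an arbitrarily small loss of sample size. Mean selection becomes exponentially precise in the ensemble size. For mean-plus-dispersion scores in high dimension, the coupling attains the smallest leading error constant of any ensemble.

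## 1 INTRODUCTION

A reward ensemble stands in for a posterior that is too large to evaluate. Every member costs one reward evaluation per candidate, so an ensemble usually has far fewer members than the model has parameters. Its members are commonly drawn independently, although posterior sampling does not require this.

Optimistic Learning with Ensembles (OLE; Anonymous, 2027) makes the dependence between members a design variable. Its regret guarantee holds for every coupling of fresh posterior draws. Its evidence that a coupling can help is more specialized. Opposite quantiles help in one factorized two-dimensional model, and balanced dropout masks can improve the constant in a selection error of order $1/N$. That work identifies neither an optimal coupling nor a provably useful one for a general posterior. We ask *how much precision can dependence alone provide when every member must remain an exact posterior draw?*

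The usual constructions do not apply. A preference posterior is skewed, correlated and often truncated. Reflecting a draw through the mean changes its law, and stratifying coordinates requires a product measure. Selecting a balanced subset from a polynomial pool of independent draws cannot help much until the ensemble size approaches the dimension.

We prove that **every log-concave posterior has a coupling whose ensemble mean converges exponentially fast in the number of members**. The dimension enters the required size only through logarithms, and the exponential rate is optimal. For example, in any convex body, polylogarithmically many uniformly distributed points can be coupled so that their average lies within inverse-polynomial distance of the centroid.

Such cancellation might be expected to damage other statistics. Antithetic pairs, for instance, double the variance of even functions. Our coupling is **almost as reliable as independent sampling for every statistic**. This yields **the optimal precision constant for mean-plus-dispersion scores** when the ensemble is larger than polylogarithmic and small relative to the dimension.

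The construction reveals each member gradually through noisy observations. At each step, a member's conditional mean moves by an approximately Gaussian increment. Individual increments may have very different covariances, but small independent batches have comparable total covariances. We correlate the batches so that their increments cancel, without altering the law of any batch.

## 2 BALANCED ENSEMBLES FOR PREFERENCE EXPLORATION

A candidate $y$ has reward gap $g_\theta(y)=\psi(y)^\top\theta$ against a reference response. Given members $\theta_1,\dots,\theta_N$, OLE scores it by $\widehat\mu(y)+a\widehat s(y)$, where $a\ge0$ and

$$\widehat\mu(y)=\frac1N\sum_{i=1}^N g_{\theta_i}(y),\qquad \widehat s(y)^2=\frac1N\sum_{i=1}^N\big(g_{\theta_i}(y)-\widehat\mu(y)\big)^2. \tag{1}$$

The target score $\mu(y)+as(y)$ uses the posterior mean and standard deviation of the gap. An *$N$-coupling* of a law $\pi$ is a joint law of $N$ members with every marginal equal to $\pi$.

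### 2.1 Statistical model and objective

**Assumption 2.1** (Log-concave posterior)**.** The law $\pi$ has a log-concave density on $\mathbb R^d$, with mean $\mu$ and covariance $\Sigma$.

A log-concave prior and Bradley–Terry labels give such a posterior after every adaptive history. The assumption therefore covers the bounded linear preference model of Anonymous (2027).

Write $\bar\theta=N^{-1}\sum_i\theta_i$. We measure imbalance by

$$\Delta=\|\bar\theta-\mu\|_{\Sigma^{-1}}=\sup_{\psi\ne0}\frac{|\psi^\top(\bar\theta-\mu)|}{\sqrt{\psi^\top\Sigma\psi}}. \tag{2}$$

This is the largest standardized error of the ensemble mean over all possible candidates, including candidates optimized against the ensemble. Independent draws have $\mathbb E\Delta^2=d/N$.

A coupling has *dependence exponent* $p\ge1$ if, for all measurable $f_1,\dots,f_N\ge0$,

$$\mathbb E\prod_{i=1}^N f_i(\theta_i)\le\prod_{i=1}^N\Big(\int f_i^p\,d\pi\Big)^{1/p}. \tag{3}$$

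Independent draws have exponent $1$, independent antithetic pairs have exponent $2$, and every coupling has exponent $N$ by Hölder's inequality. We seek small $\Delta$ with $p$ close to one. Throughout, $c$ and $C$ denote positive universal constants that may change between occurrences.

## 3 PRECISION GUARANTEES AND THEIR LIMITS

### 3.1 Balancing any log-concave posterior

**Theorem 3.1** (Exponentially balanced posterior ensembles)**.** *Let $\pi$ satisfy Assumption 2.1 and let $\varepsilon,\delta\in(0,1]$. If*

$$N\ge C\varepsilon^{-1}\log^4(2d)\,\log(2d/\delta), \tag{4}$$

*then there is an $N$-coupling of $\pi$ with the following properties.*

*(a) It satisfies $\mathbb E\Delta^2\le\delta$.*

*(b) It has dependence exponent $1+\varepsilon$.*

*(c) Its members form $\lceil48/\varepsilon\rceil$ batches, whose sizes differ by at most one, and the members of each batch are mutually independent.*

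The coupling depends only on the posterior and the accuracy parameters, so one ensemble serves every prompt and shortlist. If the whitened law has support of diameter $D$, the coupling can be sampled in time polynomial in $d,D,N$ and $1/\delta$, given a sampler for the Gaussian tilts (6) of that law. Section 4.1 gives the algorithm, and Appendix A proves the theorem.

### 3.2 What limits the gain

**Proposition 3.2** (Three lower bounds)**.**

*(a) If $\pi$ is a product of $d$ unit exponential laws, every $N$-coupling has $\mathbb E\Delta^2\ge de^{-2N}$.*

*(b) If $\pi$ is uniform on the $d+1$ vertices of a simplex, every $N$-coupling has $\Delta^2\ge(d+1-N)/N$.*

*(c) Draw a pool of $M$ independent standard Gaussian vectors, with $N\log M\le d/32$. With probability at least $1-e^{-d/32}$, every ensemble of $N$ pool members has $\Delta^2\ge d/(2N)$.*

Part (a) requires $N\ge\frac12\log(d/\delta)$. For fixed $\varepsilon$, the size in (4) is therefore optimal up to the factor $\log^4(2d)$. Part (b) shows that log-concavity cannot simply be dropped: for a general law and $N\le d/2$, dependence may gain only a factor of two. Part (c) shows that thinning a polynomial independent sample cannot give Theorem 3.1.

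### 3.3 Nonlinear reward models

The same ensemble may be used for predictive probabilities or other nonlinear quantities. For $f\in L^2(\pi)$, let $f^\perp$ be the residual after projecting $f$ onto affine functions.

**Corollary 3.3** (Removal of the affine error)**.** *For the coupling of Theorem 3.1 and every $f\in L^2(\pi)$,*

$$\Big\|\frac1N\sum_i f(\theta_i)-\int f\,d\pi\Big\|_{L^2}\le\sqrt{\frac{1+\varepsilon}{N}}\,\|f^\perp\|_{L^2(\pi)}+\sqrt{\delta\operatorname{Var}_\pi f}. \tag{5}$$

*The Chernoff bound for an independent average also holds, with $N$ replaced by $N/(1+\varepsilon)$.*

When the reward model and candidate list are known, the nonlinear part can be cancelled too. The next result treats Gaussian weight noise, as in a Laplace approximation. Its hypothesis compares the model's tangent kernel with the kernel of its mean Jacobian.

**Theorem 3.4** (Balanced nonlinear rewards)**.** *Let $\pi=\mathcal N(0,I_d)$, and let the Lipschitz map $F:\mathbb R^d\to\mathbb R^K$ give the rewards of $K$ candidates. Suppose that $\Xi=(\mathbb E\nabla F)(\mathbb E\nabla F)^\top$ is invertible and $\nabla F\nabla F^\top\preceq\kappa\Xi$ almost everywhere. For $\varepsilon,\delta\in(0,1]$ and $N\ge C\varepsilon^{-1}\kappa\log(2K\kappa/\delta)$, some $N$-coupling of $\pi$ has dependence exponent $1+\varepsilon$ and*

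$$\mathbb E\Big\|\frac1N\sum_iF(\theta_i)-\mathbb EF\Big\|_{\Xi^{-1}}^2\le\delta.$$

The number of weights does not appear in this ensemble size.

## 4 SAMPLING DESIGN AND SELECTION

### 4.1 Constructing the ensemble

After an affine change of variables, assume $\mu=0$ and $\Sigma=I$. For $t\ge0$ and $z\in\mathbb R^d$, define

$$\pi_{t,z}(dx)\propto\exp\big(z^\top x-t|x|^2/2\big)\,\pi(dx), \tag{6}$$

with mean $m(t,z)$ and covariance $A(t,z)$. A *step of length $h\ge0$* draws $\xi\sim\pi_{t,z}$ and an independent $G\sim\mathcal N(0,I)$, and sets

$$(t,z)\leftarrow(t+h,\;z+h\xi+\sqrt h\,G). \tag{7}$$

By Bayes' rule, the new tilt is the conditional law of $\xi$ given the new $z$. Its expectation is therefore the old tilt. After any fixed number of steps with adaptively chosen lengths, a draw from the final tilt has law exactly $\pi$. This is stochastic localization (Eldan, 2013) in discrete time.

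For small $h$, the mean moves by approximately $\sqrt hAG$. We want these movements to sum to zero across the ensemble. The next lemma allows this whenever no batch dominates in any direction.

**Lemma 4.1** (Exact Gaussian cancellation)**.** *Let $B=[B_1\ \cdots\ B_k]$ be a matrix divided into column blocks. Suppose that $BB^\top$ is invertible and, for some $\rho\le1/6$,*

$$B_bB_b^\top\preceq\rho\,BB^\top\qquad(b=1,\dots,k). \tag{8}$$

*Then there is a covariance matrix $Q$ with identity diagonal blocks such that $BQ=0$ and $Q\preceq(1-3\rho)^{-1}I$.*

Let $\ell=C_1\log^2(2d)$ for a large universal constant $C_1$. Appendix A.5 specifies the mesh $\alpha$ and the growth target $\Lambda_0$.

---

**Algorithm 1** Balanced posterior sampling

1. Divide the members into $k=\lceil48/\varepsilon\rceil$ nearly equal batches. Start each member at $(t_i,z_i)=(0,0)$.
2. Run $1/\alpha$ steps of Phase I, followed by $\lceil\log_{1+\alpha}\Lambda_0\rceil$ steps of Phase II. At each step:
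   - Put $A_i=A(t_i,z_i)$.
   - In Phase I, set $h_i=\alpha/\ell$ if $\|A_i\|<2$. Otherwise *pause* the member, setting $h_i=0$ for the rest of the phase. In Phase II, set $h_i=\alpha t_i$.
   - Form $B_b=[\sqrt{h_i}A_i]_{i\in b}$ for each batch. If Lemma 4.1 applies with $\rho=\varepsilon/6$, draw $(G_1,\dots,G_N)\sim\mathcal N(0,Q)$. Otherwise draw independent standard Gaussians.
   - Draw $\xi_i\sim\pi_{t_i,z_i}$ independently and apply (7) to each member.
3. Return conditionally independent draws $\theta_i\sim\pi_{t_i,z_i}$.

---

The noise within a batch is always standard Gaussian, so each batch evolves as an independent sample. Matrix concentration then makes the batch covariances comparable, and (8) fails with exponentially small probability. Pausing handles the rare member whose covariance grows early. In Phase II, its remaining movement is spread over steps at which the other members can offset it.

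### 4.2 Precision of the selection rule

Consider mean selection with $s(y)\le1$ for all candidates, as in the bounded preference model. For a base distribution $q_0$ and temperature $\beta>0$, let $q(y)\propto q_0(y)e^{\mu(y)/\beta}$. Define $\widehat q$ in the same way from $\widehat\mu$.

**Corollary 4.2** (Mean selection)**.** *For the coupling of Theorem 3.1 and any shortlist, even one chosen after seeing the ensemble, a maximizer $\widehat y$ of $\widehat\mu$ and the softmax rule satisfy*

$$\mathbb E\big[\max_y\mu(y)-\mu(\widehat y)\big]\le2\sqrt\delta,\qquad \mathbb E\,\mathrm{KL}(q\|\widehat q)\le\frac{\delta}{2\beta^2}.$$

For mean selection, this replaces the $1/N$ expansion for fixed blocks in Anonymous (2027, Proposition 4.1) by exponential decay.

Exploration guarantees are retained. Proposition B.2 of that work gives Bayesian query regret $\widetilde O(\sqrt{NdT})$ for polynomial-sized shortlists, $a=\sqrt{N-1}$, and any fresh coupling with exact posterior marginals. Take $\varepsilon=1$ and $\delta=T^{-2}$ in Theorem 3.1. One polylogarithmic ensemble per round then explores with regret $\widetilde O(\sqrt{dT})$. Its mean also reproduces all $T$ posterior-mean decisions with total expected loss at most two.

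For $a>0$, the error in $\widehat s$ remains. To compare couplings without reference to a shortlist, let $\psi(y)=\Sigma^{-1/2}v$, with $v$ uniform on the unit sphere and independent of the ensemble. For a coupling $\gamma$, define

$$\mathcal E(\gamma)=\mathbb E\big(\widehat\mu(y)+a\widehat s(y)-\mu(y)-as(y)\big)^2.$$

**Theorem 4.3** (Optimal precision of optimistic scores)**.** *Fix $a\ge0$. Let $d\to\infty$, with $N/\log^5d\to\infty$ and $N/d\to0$. Uniformly over log-concave $\pi$,*

$$\inf_\gamma\mathcal E(\gamma)=\frac{a^2/2+o(1)}N,\qquad\qquad \mathcal E(\pi^{\otimes N})\ge\frac{1+a^2/2-o(1)}N. \tag{9}$$

*The coupling of Theorem 3.1 attains the first expression. The matching lower bound holds even for ensembles whose members are not posterior draws.*

Relative to independent sampling, the limiting squared error falls by a factor of at least $23$ at $a=0.3$ and at least $3/2$ at $a=2$. In this regime, requiring exact posterior marginals costs nothing at leading order.

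## 5 RELATED WORK

Antithetic sampling originates with Hammersley & Morton (1956), and Craiu & Meng (2005) study couplings of several processes. A law is *completely mixable* if finitely many copies can have a constant sum. Rüschendorf & Uckelmann (2002) construct such couplings in symmetric cases, and Wang & Wang (2011) treat monotone densities on the line. Theorem 3.1 is an approximate mixability theorem for all log-concave laws in all dimensions. We know of no earlier result that achieves $\mathbb E\Delta^2\le1$ throughout this class with polylogarithmically many members.

For product measures, Latin hypercube sampling removes the additive part of the leading variance (Stein, 1987) and inflates variance by at most $N/(N-1)$ (Owen, 1997). The balanced masks of Anonymous (2027) follow this pattern. Corollary 3.3 gives a counterpart for the affine part under a general log-concave law. Zero-sum Langevin noise appears in Anonymous (2027), and Farell (2026) analyzes shared noise in parallel Langevin chains. Our noise correlation adapts to each member's state so that its effect on the final draw is cancelled.

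The cube method (Deville & Tillé, 2004), kernel thinning (Dwivedi & Mackey, 2024) and the Gram–Schmidt walk design (Harshaw et al., 2024) balance a given collection of points. Applied to an independent pool, they are subject to Proposition 3.2(c). The goal of combining balance with robustness follows Harshaw et al. Nearly isotropic updates inside a constraint subspace are familiar from discrepancy theory (Bansal & Garg, 2017). Lemma 4.1 additionally fixes every diagonal block exactly.

We use stochastic localization in the form of Lee & Vempala (2017), with the Bayesian interpretation of El Alaoui & Montanari (2022). The closest proof idea is due to Eldan et al. (2020). They embed independent vectors in martingales and derive central limit theorems from concentration of the averaged covariance. We use such concentration to cancel several batches against one another. The logarithmic dimension dependence rests on Klartag (2023) and Klartag & Lehec (2025).

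## 6 DISCUSSION AND CONCLUSION

Dependence has different effects on the two parts of an ensemble score. For every log-concave posterior, it removes the error in the mean at an exponential rate. In high dimension it cannot reduce the leading error in the dispersion, and it need not increase that error.

The saving is in ensemble size, and hence in reward evaluations per candidate. Constructing the ensemble costs more than estimating the posterior mean, and our constants do not certify ensembles of twenty members. We do not claim a smaller regret exponent. It remains open whether the factor $\log^4(2d)$ can be removed.

## GUIDE TO THE APPENDIX

Appendix A states the imported results and proves Lemma 4.1 and Theorems 3.1 and 3.4. Appendix B proves the lower bounds and the consequences for selection. Matrix norms are operator norms unless marked otherwise.

## A PROOFS FOR BALANCED SAMPLING

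Until the end of Appendix A.5, $\pi$ is log-concave with mean zero, covariance $I$ and support of finite diameter $D$. Necessarily $D\ge1$.

### A.1 Imported results and conditions

Let $X\sim\pi$, let $W_t$ be an independent standard Brownian motion, and put $Z_t=tX+W_t$ and $A_t=A(t,Z_t)$. The conditional law of $X$ given $(Z_s)_{s\le t}$ is $\pi_{t,Z_t}$. With deterministic step lengths, (7) therefore has the law of $(t,Z_t)$ at the grid times.

We use five published results.

**(F1)** For $t>0$, $A(t,z)\preceq I/t$ (Brascamp & Lieb, 1976).

**(F2)** Smooth functions satisfy $\operatorname{Var}_\pi f\le C\log(2d)\int|\nabla f|^2d\pi$ (Klartag, 2023).

**(F3)** There are universal $c_0,C_0>0$ such that $\Pr(\sup_{s\le t}\|A_s\|\ge2)\le e^{-c_0/t}$ whenever $0<t\le1/(C_0\log^2(2d))$ (Klartag & Lehec, 2025).

**(F4)** If $G_1,\dots,G_N$ are jointly Gaussian, each is standard, and their joint covariance is at most $pI$, then $\mathbb E\prod_if_i(G_i)\le\prod_i(\mathbb Ef_i(G_i)^p)^{1/p}$ for measurable $f_i\ge0$ (Chen et al., 2015, Theorem 1).

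**(F5)** If $n$ independent $d\times d$ random matrices lie between $0$ and $rI$ and each has mean $I$, their sum lies between $\frac n2I$ and $\frac{3n}2I$ except with probability $2de^{-n/(12r)}$ (Tropp, 2012, Theorem 1.1).

Choose $C_1$ so that $\ell=C_1\log^2(2d)$ exceeds $2$, the coefficient in (F2), and $C_0\log^2(2d)$, and so that

$$e^{-c_0\ell}\le\frac1{400d^2\ell^2}. \tag{10}$$

Applying (F2) to $|x|^2$, and using $\|A_t\|\le\mathbb E[|X|^2\mid Z_t]$, gives

$$\mathbb E\|A_t\|^2\le\mathbb E|X|^4\le d^2+4\ell d. \tag{11}$$

The next bound is a known consequence of the Poincaré inequality (F2). We include its proof.

**Lemma A.1.** *For every $t\ge0$, $\mathbb EA_t\succeq(1+\ell t)^{-1}I$.*

*Proof.* The case $t=0$ is immediate. Otherwise fix a unit vector $u$ and put $\phi=\mathbb E[u^\top X\mid Z_t]$. Its variance is $V=1-u^\top\mathbb EA_tu$. Let $f(x)=\mathbb E[\phi\mid X=x]$.

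Differentiating the Gaussian density gives $\nabla f(x)=\mathbb E[\phi W_t\mid X=x]$. Bessel's inequality then gives $|\nabla f(x)|^2\le t\operatorname{Var}(\phi\mid X=x)$. By (F2) and the law of total variance,

$$\operatorname{Var}_\pi f\le\ell t\,(V-\operatorname{Var}_\pi f).$$

Also $V=\mathbb E[u^\top X\,f(X)]\le\sqrt{\operatorname{Var}_\pi f}$. Hence $V^2\le V\ell t/(1+\ell t)$, and $1-V\ge1/(1+\ell t)$. □

### A.2 Cancelling Gaussian increments

*Proof of Lemma 4.1.* Let $R=B^\top(BB^\top)^{-1}B$ be the orthogonal projection onto the row space of $B$, and let $P=I-R$. Condition (8) gives $\|R_{bb}\|\le\rho$ for every diagonal block.

For a symmetric block-diagonal matrix $L$, let $\mathcal T(L)$ be the block-diagonal part of $PLP$. Then

$$\mathcal T(L)_{bb}-L_{bb}=-R_{bb}L_{bb}-L_{bb}R_{bb}+(RLR)_{bb}.$$

Since $-\|L\|R\preceq RLR\preceq\|L\|R$, each of the three terms has norm at most $\rho\|L\|$. Thus $\|\mathcal T-\mathrm{Id}\|\le3\rho\le1/2$.

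The Neumann series gives a solution of $\mathcal T(L)=I$ with $\|L-I\|\le3\rho/(1-3\rho)\le1$. In particular, $0\preceq L\preceq(1-3\rho)^{-1}I$. The matrix $Q=PLP$ has all the stated properties, because $BP=0$. □

### A.3 Marginal laws and the dependence exponent

Condition on the whole past at any step of Algorithm 1. Within a batch, the $G_i$ are independent standard Gaussians and the $\xi_i$ are independent draws from the members' own tilts. Each $h_i$ depends only on member $i$'s past. A batch therefore consists of independent copies of the single-member process. The tilt is a martingale, so every output has law $\pi$. This proves the marginal claim and part (c).

For part (b), put $p=1+\varepsilon$. At every step, the joint noise covariance is at most $(1-\varepsilon/2)^{-1}I\preceq pI$. Define

$$u_i(t,z)=\Big(\int f_i^p\,d\pi_{t,z}\Big)^{1/p},$$

and write $u_i^+$ for its value after one step. Apply (F4) conditionally on the $\xi_i$, and then use their independence and Jensen's inequality:

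$$\mathbb E\Big[\prod_iu_i^+\,\Big|\,\text{past}\Big]\le\prod_i\mathbb E\big[(u_i^+)^p\mid\text{past}\big]^{1/p}=\prod_iu_i(t_i,z_i).$$

The equality is the martingale property of the tilt. At the end, the conditionally independent outputs give $\prod_i\int f_i\,d\pi_{t_i,z_i}\le\prod_iu_i(t_i,z_i)$. Iterating back to $(0,0)$ proves (3). □

### A.4 Comparable batch covariances

For one member at one step, let $S=hA^2$ be the covariance of its linear increment. Call the member *regular* if it has not been paused at or before this step. All regular members share a deterministic time $t$ and step length $h$. In terms of these, define

$$\lambda=\begin{cases}2&\text{in Phase I},\\1/t&\text{in Phase II},\end{cases}\qquad w=h\lambda^2,\qquad \bar S=\mathbb E[S\,\mathbf 1_{\rm regular}].$$

At step $j=0,1,\dots$ of Phase II, $w=\alpha\ell(1+\alpha)^{-j}$. Since $\alpha\le1$,

$$\sum_{\rm steps}w\le4/\ell+2\ell\le4\ell. \tag{12}$$

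**Lemma A.2** (Batch concentration)**.** *At every step, $\bar S\succeq wI/(16\ell^2)$ and $\mathbb E\|S\|^2\le4w^2$. For $n$ independent members, except with probability $3de^{-n/(192\ell^2)}$,*

$$\frac n2\bar S\preceq\sum_{i=1}^nS_i\preceq2n\bar S. \tag{13}$$

*Proof.* We first treat regular members. Such a member has $\|A\|\le\lambda$, by the pausing rule or (F1), so $S\preceq wI$. Realize it using the process $Z_t$ until it is paused. By (F3), it fails to be regular with probability at most $e^{-c_0\ell}$. Lemma A.1 gives

$$\mathbb E[A_t\mathbf 1_{\rm regular}]\succeq\Big(\frac1{1+\ell t}-\mathbb E\big[\|A_t\|\mathbf 1_{\rm not\ regular}\big]\Big)I.$$

In Phase I, $t\le1/\ell$. By (10), (11) and Cauchy–Schwarz, the coefficient is at least $1/2-1/4$. In Phase II, $t\ge1/\ell$. By (F1) and (10), the coefficient is at least $1/(2\ell t)-e^{-c_0\ell}/t\ge1/(4\ell t)$. In both phases it is at least $\lambda/(4\ell)$.

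A random symmetric matrix $Y$ satisfies $\mathbb EY^2\succeq(\mathbb EY)^2$. Taking $Y=A_t\mathbf 1_{\rm regular}$ gives $\bar S\succeq wI/(16\ell^2)$. Apply (F5), with $r=16\ell^2$, to the matrices $\bar S^{-1/2}S_i\bar S^{-1/2}\mathbf 1_{i\ \rm regular}$. Except with probability $2de^{-n/(192\ell^2)}$, the regular members contribute between $\frac n2\bar S$ and $\frac{3n}2\bar S$.

Now consider the other members. In Phase I they have $S=0$. Let $\tau$ be a member's time at the end of Phase I. It is positive because $A(0,0)=I$. Put $\omega=1/(\ell\tau)$ if the member was paused, and $\omega=0$ otherwise. At step $j$ of Phase II, a previously paused member has time $\tau(1+\alpha)^j$, so (F1) gives $S\preceq\omega wI$.

By (F3), $\Pr(\omega\ge x)\le e^{-c_0\ell\max\{x,1\}}$ for $x>0$. Integrating this tail and using (10),

$$\mathbb Ee^\omega\le1+5e^{-c_0\ell}\le1+\frac1{64\ell^2}. \tag{14}$$

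Markov's inequality gives $\sum_i\omega_i\le n/(32\ell^2)$ except with probability $e^{-n/(64\ell^2)}$. On this event, the members that are not regular contribute at most $nwI/(32\ell^2)\preceq\frac n2\bar S$. This proves (13).

Finally, $\|S\|\le(1+\omega)w$ and $(1+\omega)^2\le2e^\omega$. Thus (14) gives $\mathbb E\|S\|^2\le4w^2$. □

### A.5 Error of the ensemble mean

Let $n=\lfloor N/k\rfloor$. Under (4), $n\ge\varepsilon N/98$ and every batch has at most $2N/k$ members. If all batches satisfy (13) at a step, then $BB^\top\succeq\frac N2\bar S\succ0$ and

$$B_bB_b^\top\preceq\frac{4N}k\bar S\preceq\frac8kBB^\top\preceq\frac\varepsilon6BB^\top.$$

By a union bound, Algorithm 1 resorts to independent noise at a given step with probability at most

$$\eta=3dNe^{-n/(192\ell^2)}.$$

Write each increment of a member's mean as $\sqrt hAG+r$. Every mean starts at zero, so

$$\sum_i\theta_i=\underbrace{\sum_{\rm steps}\sum_i\sqrt{h_i}A_iG_i}_{E_1}+\underbrace{\sum_i\sum_{\rm steps}r_i}_{E_2}+\underbrace{\sum_i(\theta_i-m_i^{\rm final})}_{E_3}. \tag{15}$$

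**Uncancelled increments.** The summands of $E_1$ over steps are martingale differences. They vanish whenever Lemma 4.1 is used. Otherwise their conditional second moment is $\sum_i\operatorname{tr}S_i\le d\sum_i\|S_i\|$. Cauchy–Schwarz, Lemma A.2 and (12) give

$$\mathbb E|E_1|^2\le\sum_{\rm steps}2Ndw\sqrt\eta\le8Nd\ell\sqrt\eta.$$

**Discretization.** A step multiplies the current tilt $\nu$, up to normalization, by $e^\varphi$, where

$$\varphi(x)=\sqrt h\,G^\top x-h|x-\xi|^2/2.$$

If $hD^2\le1$, the oscillation of $\varphi$ on the support is at most $\sqrt hD(|G|+1)$. For $s\in[0,1]$, let $m_s$ and $\mathbb E_s$ denote the mean and expectation under the law proportional to $e^{s\varphi}\nu$. Differentiation gives

$$m_0'=\sqrt hAG-\tfrac h2\operatorname{Cov}_\nu(x,|x-\xi|^2),\qquad m_s''=\mathbb E_s\big[(x-m_s)(\varphi-\mathbb E_s\varphi)^2\big].$$

Taylor's theorem yields $|r|\le hD^3(|G|+1)^2$. Hence $\mathbb E[|r|^2\mid\text{past}]\le CD^6d^2h^2$. Also $\mathbb E[r\mid\text{past}]=0$, because the mean is a martingale.

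Let $\Lambda\in[\Lambda_0,2\Lambda_0]$ be the total factor by which time grows in Phase II. A member's steps have length at most $\alpha\Lambda$ and total length at most $\Lambda$. Orthogonality over steps and the triangle inequality over members give

$$\mathbb E|E_2|^2\le CN^2D^6d^2\alpha\Lambda^2.$$

**Final draws.** A member ends at time $\tau\Lambda$, and $\mathbb E\tau^{-1}\le\ell\,\mathbb Ee^\omega\le2\ell$. Conditional independence and (F1) give $\mathbb E|E_3|^2\le2Nd\ell/\Lambda$.

Combining the three estimates,

$$\mathbb E|\bar\theta|^2\le42\,d^{3/2}\ell\,e^{-n/(384\ell^2)}+CD^6d^2\alpha\Lambda_0^2+\frac{6d\ell}{\Lambda_0}.$$

Take $\Lambda_0=18d\ell/\delta$ and $1/\alpha=\lceil C'D^6d^2\Lambda_0^2/\delta\rceil$, for a large universal $C'$. Then $hD^2\le1$ at every step, and each of the last two terms is at most $\delta/3$. Condition (4) makes the first term at most $\delta/3$. This proves part (a), and hence Theorem 3.1, for bounded support. □

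### A.6 Unbounded support and sampled covariances

For a general log-concave $\pi$, apply the result to its restrictions to growing balls. Their means and covariances converge to those of $\pi$. The resulting couplings are tight. Any weak limit has marginals $\pi$, satisfies (c), and satisfies (a) by Fatou's lemma.

Inequality (3) passes to the limit for bounded continuous functions. Approximation $\pi$-almost everywhere extends it to bounded measurable functions, and monotone convergence removes the bound. This completes the proof of Theorem 3.1. □

For bounded support, the number of steps is polynomial in $d,D$ and $1/\delta$. Exact covariances are unnecessary. Suppose each member uses its own estimate with $(1-\zeta)A\preceq\widehat A\preceq A$, where $\zeta\le1/2$. A pause still implies $\|A\|\ge2$, and the upper bounds in Lemma A.2 still hold. The lower bound on $\bar S$ loses at most a factor of four. Each step adds at most $2\zeta^2dD^4h$ to the remainder's second moment. After adjusting constants, an inverse-polynomial $\zeta$ suffices.

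Rescaled sample covariances from polynomially many draws provide all these estimates, except with total probability $\delta/D^2$. Compare with a run in which failed estimates are replaced by exact ones. Since $|\bar\theta|\le D$, failures add at most $\delta$ to the error, and rescaling $\delta$ absorbs this. Appendix A.3 does not use the accuracy of the estimates, so the marginals and parts (b) and (c) remain exact.

### A.7 Nonlinear rewards under Gaussian weight noise

*Proof of Theorem 3.4.* Replace $F$ by $\Xi^{-1/2}F$, so that $\Xi=I$. Represent a member as the endpoint $W_1$ of a Brownian motion. The Clark–Ocone formula gives

$$F(W_1)-\mathbb EF=\int_0^1J_t\,dW_t,\qquad J_t=\mathbb E[\nabla F(W_1)\mid W_t].$$

Jensen's inequality gives $\|J_t\|^2\le\kappa$ and $\mathbb EJ_tJ_t^\top\succeq I$.

Use a grid $(t_j)$ of mesh $h$, with increments $\sqrt hG_j$. Since $J_t$ is a martingale, replacing the integral by $\sum_j\sqrt hJ_{t_j}G_j$ has mean squared error at most

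$$h\sum_j\mathbb E\|J_{t_{j+1}}-J_{t_j}\|_F^2\le hK\kappa.$$

Couple the members' increments as in Algorithm 1, with their current Jacobians $J$ in place of $A$. The argument of Appendix A.3, applied to the conditional law of $W_1$, gives exact marginals, independence within batches and exponent $1+\varepsilon$.

Apply (F5), with $r=\kappa$, to $J_tJ_t^\top$ whitened by its mean. As in Appendix A.5, Lemma 4.1 applies at a given step except with probability $\eta=2KNe^{-n/(12\kappa)}$. An uncancelled step has conditional second moment at most $NhK\kappa$. The mean squared error of the ensemble average is therefore at most

$$\frac{2K\kappa\eta}N+2hK\kappa=4K^2\kappa e^{-n/(12\kappa)}+2hK\kappa.$$

This is at most $\delta$ for the stated $N$ and $h\le\delta/(4K\kappa)$. □

## B LOWER BOUNDS AND SELECTOR PRECISION

### B.1 Limits on balancing

*Proof of Proposition 3.2.* (a) Here $\Sigma=I$ and every coordinate has mean one. Coordinates are nonnegative, so $\bar\theta_j-1\ge(\theta_{1,j}-N)/N$. Therefore

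$$\mathbb E\Delta^2\ge\frac d{N^2}\,\mathbb E(\theta_{1,1}-N)_+^2=\frac{2de^{-N}}{N^2}\ge de^{-2N}.$$

(b) After whitening, the vertices have squared norm $d$, and distinct vertices have inner product $-1$. Any $N$ vertices, with repetition allowed, satisfy $|\sum_i\theta_i|^2\ge Nd-N(N-1)$.

(c) For a fixed list of $N$ pool indices, the average is $\mathcal N(0,\sigma^2I)$ with $\sigma^2\ge1/N$. The chi-square Chernoff bound gives $\Pr(\chi_d^2\le d/2)\le e^{-d/16}$. A union bound over the $M^N$ lists finishes the proof. □

### B.2 General statistics and mean selection

*Proof of Corollary 3.3.* Put $p=1+\varepsilon$. For bounded centered $f$, apply (3) with $f_i=1+sf$ and compare the terms of order $s^2$ as $s\to0$. This gives $\sum_{i<j}\mathbb Ef(\theta_i)f(\theta_j)\le\frac{p-1}2N\int f^2d\pi$. Consequently

$$\operatorname{Var}\Big(\sum_if(\theta_i)\Big)\le pN\operatorname{Var}_\pi f. \tag{16}$$

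By density, (16) holds throughout $L^2(\pi)$.

Write $f=\int f\,d\pi+u^\top(\theta-\mu)+f^\perp$, where $u^\top\Sigma u\le\operatorname{Var}_\pi f$. Apply (2) to the linear term and (16) to $f^\perp$. The triangle inequality gives (5).

Finally, (3) gives $\mathbb E\exp\big(\frac sp\sum_if(\theta_i)\big)\le(\int e^{sf}d\pi)^{N/p}$. Markov's inequality then gives the Chernoff bound with sample size $N/p$. □

*Proof of Corollary 4.2.* By (2), $|\widehat\mu(y)-\mu(y)|\le\Delta$ for all candidates simultaneously. Maximizing $\widehat\mu$ therefore loses at most $2\Delta$. With $e(y)=(\widehat\mu(y)-\mu(y))/\beta$, Hoeffding's lemma gives

$$\mathrm{KL}(q\|\widehat q)=\log\mathbb E_q\exp(e-\mathbb E_qe)\le\frac{\Delta^2}{2\beta^2}.$$

Take expectations and use Theorem 3.1(a). □

### B.3 The optimal constant for optimistic scores

*Proof of Theorem 4.3.* Whiten $\pi$. In direction $v$, the target score is $a$ and the score error is $v^\top\bar\theta+a(\widehat s(v)-1)$. The first term is odd in $v$ and the second is even. Hence

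$$\mathcal E(\gamma)=\frac{\mathbb E|\bar\theta|^2}d+a^2\,\mathbb E(\widehat s(v)-1)^2. \tag{17}$$

**Lower bound.** Fix any $N$ points. Their empirical covariance has rank at most $N$. For a standard Gaussian $G\in\mathbb R^d$, we can therefore write $\widehat s(G)^2=\sum_{j\le N}\lambda_jG_j^2$ in an eigenbasis.

Put $c_r=(\mathbb E\chi_r)^2/r$, which equals $1-1/(2r)+O(r^{-2})$ by Stirling's formula. The quantity $\mathbb E\widehat s(G)$ is symmetric and concave in $(\lambda_j)$. At a fixed sum, it is largest when the $\lambda_j$ are equal. Thus $(\mathbb E\widehat s(G))^2\le c_N\mathbb E\widehat s(G)^2$.

Writing $G=|G|v$, with independent factors, gives $(\mathbb E_v\widehat s)^2\le(c_N/c_d)\,\mathbb E_v\widehat s^2$. Expanding the square and minimizing over $\mathbb E_v\widehat s^2$,

$$\mathbb E_v(\widehat s-1)^2\ge1-\frac{c_N}{c_d}=\frac{1/2+o(1)}N.$$

Together with (17), this proves the lower bound for every ensemble. For independent draws, the first term of (17) is exactly $1/N$, which proves the second statement in (9).

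**Upper bound.** Use Theorem 3.1 with $\delta=d^{-2}$ and $\varepsilon=\max\{N^{-1/4},\,C\log^5(2d)/N\}$. Then (4) holds, $\varepsilon\to0$ and $\varepsilon\sqrt N\to\infty$.

Put $U=N^{-1}\sum_i(v^\top\theta_i)^2$. We have

$$|\widehat s-\sqrt U|\le|v^\top\bar\theta|,\qquad \Big|\sqrt U-1-\frac{U-1}2\Big|\le\frac{(U-1)^2}2.$$

With norms taken over both $v$ and the ensemble, it follows that

$$\sqrt{\mathcal E}\le(1+a)\sqrt\delta+\frac a2\|U-1\|_2+\frac a2\|U-1\|_4^2.$$

By (11), $\mathbb E(v^\top X)^4=3\mathbb E|X|^4/(d(d+2))\le3+12\ell/d$. Inequality (16) therefore gives

$$\|U-1\|_2^2\le\frac{(1+\varepsilon)(2+12\ell/d)}N.$$

A standardized log-concave variable has a universally bounded eighth moment. The centered average of $(v^\top\theta_i)^2$ over one independent batch thus has $L^4$ norm at most $C/\sqrt n$. Since $U$ is a convex combination of the batch averages, $\|U-1\|_4^2\le C/(\varepsilon N)$. Altogether,

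$$\sqrt{N\mathcal E}\le\frac a2\sqrt{(1+\varepsilon)(2+12\ell/d)}+\frac{Ca}{\varepsilon\sqrt N}+\frac{(1+a)\sqrt N}d\longrightarrow\frac a{\sqrt2}.$$

None of these bounds depends on $\pi$, so the convergence is uniform. □
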